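# An Elementary Proof that Theory Revision Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory revision system edits a set of Horn rules so that they agree as well as possible with a sample of labeled queries. Greiner proved that, unless $P=NP$, three basic versions of this task cannot be efficiently approximated within $|x|^\gamma$ for some $\gamma>0$, where $|x|$ is the size of the instance. His argument depends on the hardness of approximating the chromatic number, and through it on the PCP theorem. This paper gives a one-page proof that needs only the NP-completeness of 3-colorability. We encode a coloring by a set of queries, repeat that set many times, and append one query that conflicts with it. The same argument treats all three versions and rules out every exponent $\gamma<1$, which is best possible.

**Keywords** theory revision, Horn theories, agnostic learning, hardness of approximation

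## 1 Introduction

When a rule-based system gives wrong answers, its maintainer can collect the offending queries, record what the answers should have been, and edit the rules accordingly. There may be no permitted revision that fits all of this data, so the goal is to make as few mistakes as possible. Greiner [Gre99a] formalized this task and analyzed its complexity. We take as his main theorem the non-approximability result [Gre99a, Theorem 5]: no efficient algorithm can guarantee an error within a certain polynomial factor of the minimum.

Greiner's proof builds instances in which the number of mistakes counts the colors used to color a graph. It then obtains its gap from the theorem of Lund and Yannakakis [LY94], which rests on probabilistically checkable proofs. He also points out why the NP-hardness of finding a *perfect* revision does not settle the matter: his performance ratio places no demand on an algorithm when a perfect revision exists.

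One extra rule and one extra query remove this obstacle. Suppose that fitting a sample $H$ amounts to 3-coloring a graph, and also prevents the theory from entailing some atom $z$. Ask every query of $H$ a total of $W$ times, and ask $z$ once, with label `Yes`. If the graph is 3-colorable, the best revision makes exactly one mistake, and any revision with fewer than $W$ mistakes reveals a coloring. We are free to make $W$ any polynomial, so the gap comes from repetition alone.

Section 2 fixes the model. Section 3 describes the construction and states the results, which are proved in the appendix.

**Related Results:** The **closest earlier work** is [Gre99a], which contains the only previous proof of the theorem that we know. We take from it the color atoms, the rules that detect a monochromatic edge, and the devices of posing rules as queries, repeating queries and duplicating atoms. What we add is the conflicting query, which makes both color counting and [LY94] unnecessary, and an accounting of the revision budget that needs only two copies of one atom per node.

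Creating a **gap by heavy penalties** is a classical technique that goes back to Sahni and Gonzalez [SG76]. Amaldi and Kann [AK98] give nearly linear lower bounds for the analogous problem of minimizing the number of violated linear relations over binary variables.

There are also results on **other models of revision**. These include reordering the rules of a program [Gre99b], editing only designated components [AEK98], revising with membership and equivalence queries [GSST04], selecting from candidate rules [KPQ19], and repairing a database to supply a missing answer [CT26]. We use none of them.

## 2 Framework

We use the model of [Gre99a]. A *theory* is a finite set of rules "$h$ `:-` $a_1,\dots,a_r$", each with an atom $h$ as its *head* and $r\ge0$ atoms as its *antecedents*. A rule with $r=0$ is a *fact*.

A theory T answers `Yes` to a variable-free query $q$ if $\mathrm T\models q$, and `No` otherwise. Depending on the task, a query may be an atom (*Atom*), a Horn clause (*Horn*) or any disjunction of literals (*Disj*). The logic may be propositional (*Prop*) or first order (*PredCal*). An atomic query with variables is an existential question, answered `Yes` when T entails one of its ground instances. Revision introduces no new symbols, so the language is that of the given theory and queries.

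A *sample* $S$ is a list of labeled queries, in which repetitions are allowed. The *error* $\mathrm{Err}(\mathrm T)$ is the number of entries of $S$ that T answers wrongly, divided by the number of entries. We say that T *fits* $S$ if it makes no mistake.

We use the standard least-model property [vEK76]: the ground atoms entailed by T are exactly those obtained by forward chaining, and they form a model of T. In particular, if T entails a disjunction of ground atoms, then it entails one of them. The following observation lets us read the output of a revision algorithm without a theorem-proving oracle.

**Observation 1** *If a language has no function symbols and its predicates have arity at most one, then the ground atoms entailed by a theory can be listed in polynomial time.*

### 2.1 Standard Transformations

A *transformation* adds a rule, deletes a rule, adds an antecedent to a rule, or deletes an antecedent from a rule. In the propositional case its *cost* is the number of literals added or deleted. Thus every transformation costs at least 1, and adding a fact costs exactly 1.

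Given an initial theory $\mathrm T_0$, let $\Upsilon^\infty[\mathrm T_0]$ be the set of theories reachable by transformations. Let $\Upsilon^K[\mathrm T_0]$ be the set reachable at total cost at most $K(|\mathrm T_0|)$, where $|\cdot|$ counts symbols. The members of the relevant set are the *revisions* of $\mathrm T_0$.

Throughout, $K$ is any fixed *polynomial budget*. By this we mean an integer function, computable in time polynomial in $s$, such that $s^\alpha\le K(s)\le s^\beta$ for some constants $\alpha,\beta>0$ and all large $s$. An example is $K(s)=\lceil\sqrt s\,\rceil$.

## 3 Computational Complexity

### 3.1 Basic Complexity Results

The decision problem $\mathrm{ThRev}[\Upsilon]$ asks, given $\mathrm T_0$, $S$ and $p$, whether some theory in $\Upsilon[\mathrm T_0]$ has error at most $p$. Subscripts give the logic, the type of query, and whether $p=0$ (*Perf*) or $p$ is arbitrary (*Opt*).

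The only hardness result we import is the NP-completeness of the following problem [GJS76].

**Definition 1 (3-Colorability)** *Given a graph $G=\langle N,E\rangle$, is there a map $f\colon N\to\{1,2,3\}$ with $f(u)\ne f(v)$ for every edge $\{u,v\}\in E$?*

Fix a graph with $n$ nodes and at least one edge. Introduce atoms $\mathit{bad}$ and $z$, and for each node $v$ the *color atoms* $v(1),v(2),v(3)$. Let

$$R\;=\;\{\,\mathit{bad}\ \texttt{:-}\ u(j),\,v(j)\;\mid\;\{u,v\}\in E,\ j=1,2,3\,\}\;\cup\;\{\,\mathit{bad}\ \texttt{:-}\ z\,\}.$$

For each of three settings we define an initial theory $\mathrm T_0$ and a sample $H$. The sample consists of $\langle \mathit{bad};\texttt{No}\rangle$ and the `Yes`-labeled queries in the table, where $v$ ranges over $N$ and $j$ over $\{1,2,3\}$.

| | Setting | Initial theory $\mathrm T_0$ | Queries labeled `Yes` |
|---|---|---|---|
| (a) | Prop, Disj, $\Upsilon^\infty$ | $R$ | each rule of $R$; each $v(1)\vee v(2)\vee v(3)$ |
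| (b) | PredCal, Horn, $\Upsilon^\infty$ | $R$ | each rule of $R$; each $v(X)$ |
| (c) | Prop, Atom, $\Upsilon^K$ | $R$; each $v'$ `:-` $v(j)$; each $v''$ `:-` $v(j)$; padding | each $v'$; each $v''$; $y_1,\dots,y_{k-n}$ |

In (a) and (c), each $v(j)$ is a propositional letter. In (b), $v$ is a unary predicate and $1,2,3$ are the constants.

In (c), the atoms $v'$, $v''$ and $y_i$ are new. The padding consists of facts on further new atoms, added one at a time until the budget $k=K(|\mathrm T_0|)$ is at least $n$. The padding and the $y_i$ serve only to accommodate the prescribed function $K$. If the budget is simply set to $k=n$, as it is in Greiner's proof, both disappear.

The bounds on $K$ ensure that all three constructions take polynomial time.

**Lemma 1** *In each of the settings (a), (b) and (c):*

1. *If $G$ is 3-colorable, then some revision of $\mathrm T_0$ fits $H$.*
2. *If a revision $\mathrm T$ fits $H$, then $\mathrm T\not\models z$, and $f_{\mathrm T}(v)=\min\{j\mid \mathrm T\models v(j)\}$ defines a 3-coloring of $G$.*

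Thus it is NP-hard to decide whether a perfect revision exists. Setting (a) recovers [Gre99a, Theorem 3(d)], and setting (c) recovers [Gre99a, Theorem 4] for every polynomial budget.

### 3.2 Approximatability

The problem $\mathrm{MinThRev}[\Upsilon]$ asks for a revision of least error. An instance is a pair $x=\langle \mathrm T_0,S\rangle$, and $|x|$ is its total number of symbols, with repeated queries counted each time. Let $\mathit{opt}(x)$ be an optimal revision. If an algorithm returns the revision $B(x)$, its *performance ratio* on $x$ is

$$\mathrm{Err}(B(x))\,/\,\mathrm{Err}(\mathit{opt}(x)),$$

or 0 when the denominator vanishes.

**Definition 2** *A minimization problem is* PolyApprox *if, for every $\gamma>0$, some polynomial-time algorithm has performance ratio at most $|x|^\gamma$ on all instances $x$.*

**Theorem 1** *Assume $P\neq NP$, and let $0<\gamma<1$. For none of*

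$$\mathrm{MinThRev}_{Prop,Disj}[\Upsilon^\infty],\qquad \mathrm{MinThRev}_{PredCal,Horn}[\Upsilon^\infty],\qquad \mathrm{MinThRev}_{Prop,Atom}[\Upsilon^K]$$

*is there a polynomial-time algorithm whose performance ratio is always at most $|x|^\gamma$. In particular, none of these problems is* PolyApprox.

The last sentence is Greiner's theorem.

### 3.3 Comments

**The Exponent is Optimal:** When the optimal error is nonzero, the best revision makes at least one mistake, while $\mathrm T_0$ makes at most $|x|$. Returning $\mathrm T_0$ unchanged therefore achieves $\gamma=1$.

**Restricted Instances:** The proof respects the side conditions attached to the theorem in [Gre99a].

- No query receives both labels, so the target function is deterministic. In setting (c) the labels even come from a Horn theory, namely the set of `Yes`-labeled atoms.
- The initial theories, and the revisions built for Lemma 1(1), are non-recursive and function-free, and have at most two antecedents per rule. Since Lemma 1(2) covers all revisions, the theorem holds whether or not revisions are required to have this form.

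As Lemma 1(1) only adds facts, the theorem also holds when adding rules is the only permitted transformation.

**Clauses without Heads:** Allowing revisions to contain Horn clauses with no positive literal changes nothing. A theory that fits $H$ is consistent, because it does not entail $\mathit{bad}$. A consistent Horn theory has the same least model as the set of its clauses that have heads.

**The Other Basic Decision Problems:** Two hard cases of [Gre99a, Theorem 3] remain. Theorem 1 does not need them, but we include them for completeness. Our reductions for them are minor variants of Greiner's.

**Observation 2** *$\mathrm{ThRev}_{Prop,Horn,Opt}[\Upsilon^\infty]$ and $\mathrm{ThRev}_{PredCal,Atom,Perf}[\Upsilon^\infty]$ are NP-hard.*

## 4 Conclusion

In the three settings of Greiner's theorem, approximating the best revision is hard for the same reason that finding a perfect revision is hard. One unavoidable mistake makes the performance ratio meaningful, and repetition makes every other mistake expensive. This yields the theorem, with the optimal exponent, from ordinary NP-completeness.

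## A Proofs

**Observation 1** *If a language has no function symbols and its predicates have arity at most one, then the ground atoms entailed by a theory can be listed in polynomial time.*

**Proof:** There are polynomially many ground atoms, so forward chaining stops after polynomially many rounds. To test whether a rule yields a given ground atom in the current round, match the head with that atom and check the antecedents that are now ground. Every other antecedent contains exactly one variable. We can therefore treat each remaining variable separately, looking for a constant that satisfies all the antecedents in which it occurs. □ (Observation 1)

**Lemma 1** *In each of the settings (a), (b) and (c): (1) If $G$ is 3-colorable, then some revision of $\mathrm T_0$ fits $H$. (2) If a revision $\mathrm T$ fits $H$, then $\mathrm T\not\models z$, and $f_{\mathrm T}$ is a 3-coloring of $G$.*

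**Proof: (1):** Given a 3-coloring $f$, add the fact $v(f(v))$ for each node $v$. In setting (c), also add the facts $y_i$, for a total cost of $n+(k-n)=k$. The resulting theory entails every `Yes`-labeled query of $H$. It does not entail $z$, and the only color atoms it entails are those just added. Hence no rule of $R$ fires, and $\mathit{bad}$ is not entailed.

**(2):** It suffices to show that

$$\mathrm T\text{ entails every rule of }R,\text{ and at least one color atom of every node.}\tag{$*$}$$

Indeed, $(*)$ makes $f_{\mathrm T}$ defined at every node. Moreover, since $\mathrm T\not\models\mathit{bad}$, the theory cannot entail all the antecedents of any rule of $R$. So $\mathrm T\not\models z$, and adjacent nodes receive different colors.

In settings (a) and (b), $(*)$ is what the `Yes` labels assert, using the least-model property in (a).

In setting (c), fix a sequence of at most $k$ transformations that produces T. *Charge* each transformation to the head of the rule that it adds, deletes or changes. An uncharged atom heads the same rules in T as in $\mathrm T_0$. Consider the $k$ disjoint *blocks*

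$$\{v',\,v'',\,v(1),\,v(2),\,v(3)\}\quad(v\in N),\qquad\qquad\{y_i\}\quad(1\le i\le k-n).$$

No rule of $\mathrm T_0$ has a color atom or a $y_i$ as its head. So if a block received no charge, T would fail to entail its `Yes`-labeled atoms. Hence each of the $k$ blocks is charged exactly once, and nothing else is charged.

In particular $\mathit{bad}$ is uncharged, so $R\subseteq\mathrm T$. Also, for each $v$, one of $v'$ and $v''$ is uncharged. T entails this atom and can derive it only from some $v(j)$, so T entails that $v(j)$. This proves $(*)$. □ (Lemma 1)

**Theorem 1** *Assume $P\ne NP$, and let $0<\gamma<1$. In none of the settings (a), (b) and (c) does $\mathrm{MinThRev}$ have a polynomial-time algorithm whose performance ratio is always at most $|x|^\gamma$.*

**Proof:** Suppose $B$ is such an algorithm, and fix a positive integer $c$ with $\gamma<c/(c+1)$. Given $G$, construct $\mathrm T_0$ and $H$. Let $m\geq2$ be the total size of $\mathrm T_0$, $H$ and $\langle z;\texttt{Yes}\rangle$, and put $W=m^c$. Let $S$ consist of $W$ copies of $H$ and one copy of $\langle z;\texttt{Yes}\rangle$. The instance $x=\langle\mathrm T_0,S\rangle$ can be built in polynomial time, and $|x|\le m^{c+1}$.

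Suppose $G$ is 3-colorable. By Lemma 1, some revision fits $H$, and every such revision makes exactly one mistake on $S$, namely on $z$. Every other revision makes at least $W$ mistakes. The optimum is therefore exactly one mistake, and so $\mathrm T=B(x)$ makes at most

$$|x|^\gamma\;\le\;m^{(c+1)\gamma}\;<\;m^c\;=\;W$$

mistakes. Thus T fits $H$, and $f_{\mathrm T}$ is a 3-coloring by Lemma 1(2).

Now, for an arbitrary graph $G$, compute $\mathrm T=B(x)$ and list the color atoms it entails, using Observation 1. Accept if and only if $f_{\mathrm T}$ is defined at every node and is a 3-coloring. We have shown that this polynomial-time procedure accepts every 3-colorable graph, and it clearly accepts no other. Hence $P=NP$, a contradiction. □ (Theorem 1)

**Observation 2** *$\mathrm{ThRev}_{Prop,Horn,Opt}[\Upsilon^\infty]$ and $\mathrm{ThRev}_{PredCal,Atom,Perf}[\Upsilon^\infty]$ are NP-hard.*

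**Proof:** For the first problem, let the initial theory $R'$ consist of $R$ and the rules "$\mathit{bad}$ `:-` $v(i),v(j)$" for all $v$ and all $i<j$. The sample contains $2n+1$ copies of $\langle\mathit{bad};\texttt{No}\rangle$, the same number of copies of $\langle\rho;\texttt{Yes}\rangle$ for each $\rho\in R'$, and one copy of each $\langle v(j);\texttt{Yes}\rangle$.

Adding the facts of a 3-coloring gives a theory with $2n$ mistakes. Conversely, a theory with at most $2n$ mistakes answers all the repeated queries correctly, so it entails at most one color atom per node. To stay within $2n$ mistakes it must entail exactly one per node. It then satisfies $(*)$ without entailing $\mathit{bad}$, and so yields a 3-coloring.

For the second problem, number the nodes $1,\dots,n$, and let the initial theory consist of the three $n$-ary facts $p(j,\dots,j)$ for $j=1,2,3$. Label the query $p(X_1,\dots,X_n)$ `Yes`. For each edge $\{u,v\}$, label `No` the query obtained from it by replacing $X_v$ with $X_u$.

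A theory that fits this sample entails some ground atom $p(c_1,\dots,c_n)$, and the `No` labels force $c_u\ne c_v$ on every edge. Conversely, if $f$ is a 3-coloring, then the theory whose only rule is the fact $p(f(1),\dots,f(n))$ fits the sample. □ (Observation 2)

## References

[AEK98] Shlomo Argamon-Engelson and Moshe Koppel. Tractability of theory patching. *Journal of Artificial Intelligence Research*, 8:39–65, 1998.

[AK98] Edoardo Amaldi and Viggo Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209(1–2):237–260, 1998.

[CT26] Jesse Comer and Val Tannen. The complexity of finding missing answer repairs. arXiv:2601.06764, 2026.

[GJS76] Michael R. Garey, David S. Johnson, and Larry Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[Gre99a] Russell Greiner. The complexity of theory revision. *Artificial Intelligence*, 107(2):175–217, 1999. Theorem numbers refer to the manuscript of November 16, 1998.

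[Gre99b] Russell Greiner. The complexity of revising logic programs. *Journal of Logic Programming*, 40(2–3):273–298, 1999.

[GSST04] Judy Goldsmith, Robert H. Sloan, Balázs Szörényi, and György Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156(2):139–176, 2004.

[KPQ19] Phokion G. Kolaitis, Lucian Popa, and Kun Qian. Knowledge refinement via rule selection. arXiv:1901.10051, 2019.

[LY94] Carsten Lund and Mihalis Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

[SG76] Sartaj Sahni and Teofilo Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.

[vEK76] Maarten H. van Emden and Robert A. Kowalski. The semantics of predicate logic as a programming language. *Journal of the ACM*, 23(4):733–742, 1976.
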